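# Stable Readouts Beyond the Linear Rate: High-Precision Tanh MLPs on the Interval and the Disc

Claude

*Autonomous unpublished manuscript*

## Abstract

A numerical function stored in MLP weights should use few neurons and have a readout small enough for floating-point evaluation. The QUILL construction gives single-hidden-layer tanh networks with a width-independent readout norm, and an error bound that decays geometrically until it reaches an aliasing term. We show that bounded readouts are compatible with rates that no prescribed hidden layer can attain. For targets on an interval whose degree-$n$ polynomial error is $O(\rho^{-n})$, we obtain uniform error $O(r^{-2W})$ at width $W$, for every $r<\rho$ and with no aliasing term. Networks with a shared slope or a fixed hidden layer cannot improve on $\rho^{-W-1}$. On the disc we obtain $O(r^{-\sqrt{8W}})$, again with bounded readouts. Here the constant $8$ is optimal even among networks with unrestricted weights. Both constructions can be stored and evaluated to error $\varepsilon$ with $\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$ significand bits.

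## 1 Introduction

Width determines the cost of a constructed MLP, and the size of its readout determines how much rounding error it amplifies. The main theorem of the QUILL paper (Anonymous, 2027, Theorems 3.1 and A.1) controls both. For a target analytic within distance $\delta$ of a neighborhood of $[-1,1]$, it gives RMS error

$$C e^{-cW}+CW^{-1}e^{-\pi^2/\lambda},\qquad c=\tfrac18\min\{\pi\delta,\lambda\},\tag{1}$$

up to numerical allowances, with a readout $\ell_1$ norm independent of $W$. The relative bandwidth $\lambda\le1$ is fixed. Reducing it shrinks the second term, but weakens both the exponent and the readout bound.

The first obstacle to a better rate is linearity. QUILL prescribes its hidden layer and fits the readout, so each neuron supplies one degree of freedom. Such a method cannot have a better worst-case exponent than polynomial approximation.

The second obstacle is stability. A neuron with $d$ inputs has $d+2$ parameters, but moving its hidden parameters has an effect only if its readout weight is nonzero. The usual ways to cancel the resulting background use duplicate neurons, which waste width, or finite differences, which produce large readouts. We instead use networks whose leading poles cancel collectively.

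Our contributions are:

- **A doubled exponent on the interval (Section 3).** We replace (1) by $Cr^{-2W}$ in the uniform norm and keep the width-independent readout bound. This rate is impossible with a shared slope or a fixed hidden layer.
- **The optimal constant on the disc (Section 4).** Bounded-readout networks use all four parameters of almost every neuron. They need asymptotically a quarter of the width required by any fixed hidden layer, and unrestricted networks do no better.
- **The optimal order in every dimension (Section 4).** On the $d$-dimensional ball, one hidden layer of width $\Theta(\log^d(1/\varepsilon))$ is necessary, and is sufficient with bounded readouts.

## 2 Related Work

**Constructive approximation of analytic functions.** Mhaskar (1996) and De Ryck et al. (2021) realize polynomials by finite differences of the activation, with weights that grow as the tolerance falls. QUILL, the closest earlier work, bounds the readout by quasi-interpolation and a boundary correction. Our treatment of the ends of the interval plays the role of its halo.

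**Prescribed hidden layers.** Li et al. (2026a) and Fu & Wang (2026) obtain optimal Sobolev orders with target-independent inner parameters. On the sphere, Li et al. (2026b) obtain geometric rates in $W^{1/d}$ for analytic targets, with a coefficient bound exponential in $W^{1/d}$. Attali (2026) compares coefficient-constrained networks with polynomials on non-analytic targets. Our upper bounds concern analytic targets and adapt the hidden layer.

**Quadrature, ridge functions, and parameter counting.** The doubling of rational approximation rates by Gauss quadrature is classical for Cauchy transforms of positive measures (see Gonchar, 1978). We use the ridge expansions of Logan & Shepp (1975) and Petrushev (1998). Our checkerboard nodes resemble the cubature nodes of Morrow & Patterson (1978), and we analyze them by aliasing classes, as in Papoulis (1977). Madden & Thrampoulidis (2023) use a full-rank Jacobian to interpolate data within a factor of about two of the parameter count. Our lower bound is a counting argument in the tradition of Warren (1968), using the exponential substitution of Bartlett & Williamson (1996).

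## 3 Constructing Narrow MLPs with Stable Readouts

Let $\Omega_d$ be the closed Euclidean unit ball, $\|\cdot\|_\infty$ its uniform norm, and $\Pi_n$ the real polynomials of total degree at most $n$. A network of width $W$ has the form

$$q(x)=c_0+\sum_{j=1}^W c_j\tanh(\gamma_j\cdot x+\beta_j).$$

Its *readout norm* is $\|\mathbf c\|_1=\sum_{j=0}^W|c_j|$, and its *hidden scale* is $\max_j(|\gamma_j|+|\beta_j|)$. For $\rho>1$, the target class is

$$\mathcal A_\rho^d=\Big\{\sum_{k\ge0}P_k:\ P_k\in\Pi_k,\ \|P_k\|_\infty\le\rho^{-k}\Big\}.$$

Every function real analytic near $\Omega_d$ is a multiple of a member of some $\mathcal A^d_\rho$ (Siciak, 1962). A real function on $[-1,1]$ with a holomorphic extension bounded by $B$ in the Bernstein ellipse of parameter $\rho$ belongs to $2B\mathcal A^1_\rho$ (Trefethen, 2019, Ch. 8).

### 3.1 Construction

**Leading poles.** A tanh neuron has a vertical string of poles. We place the pair nearest the real axis on a Bernstein ellipse. The uniform angular distribution of such pairs represents zero. Adding a multiple of it makes the representing density of any target positive, so a Gauss rule with $n$ nodes reproduces $2n-1$ coefficients.

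**Remaining poles.** Away from the two ends of the ellipse, the other poles contribute a function analytic in a larger ellipse. Near the ends we use a separate small network, with a remainder of the same kind. A fixed-point argument absorbs both remainders into the target.

### 3.2 Stable readouts allow twice the linear exponent

**Theorem 3.1 (Doubled exponent with stable readouts).** *Let $1<r<\rho$. There is $C=C(r,\rho)$ such that, for every $f\in\mathcal A_\rho^1$ and $W\ge1$, some network $q_W$ of width at most $W$ and hidden scale at most $CW$ satisfies*

$$\|f-q_W\|_\infty\le Cr^{-2W},\qquad \|\mathbf c\|_1\le C.$$

The proof is in Appendix A. The neighborhood assumed in (1) contains the ellipse with $\log\rho=\operatorname{arsinh}\delta$. Under those hypotheses, Theorem 3.1 removes the aliasing term and permits every exponent below $2\operatorname{arsinh}\delta$. This threshold is more than five times the exponent in (1).

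Write $L=\log(1/\varepsilon)/\log\rho$.

**Corollary 3.1.1 (Width and evaluation precision).** *Fix $\eta>0$. For all sufficiently small $\varepsilon$, every $f\in\mathcal A^1_\rho$ is approximated to error $\varepsilon$ at width at most $(\frac12+\eta)L$, with readout norm bounded independently of $\varepsilon$. Storage and evaluation require only $\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$ significand bits.*

| Construction or class | Domain | Width for error $\varepsilon$ | Readout norm |
|---|---|---|---|
| QUILL, above its floor | interval | $O(L)$ | $O(1)$ |
| Any shared slope or fixed hidden layer | interval | $\ge L-1$ | unrestricted |
| **Theorem 3.1** | interval | $(\frac12+\eta)L$ | $O(1)$ |
| Any fixed hidden layer | disc | $\ge(\frac12-o(1))L^2$ | unrestricted |
| Any network | disc | $\ge(\frac18-o(1))L^2$ | unrestricted |
| **Theorem 4.1** | disc | $(\frac18+\eta)L^2$ | $O(1)$ |

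Table 1: Worst-case bounds for single-hidden-layer tanh networks. Our readout bounds depend on $\eta$ and $\rho$.

### 3.3 Prescribed geometry cannot reach this rate

**Proposition 3.2 (Classical barriers).**

1. *Fix a hidden layer of width $W$. If $\dim\Pi_n>W+1$, some $f\in\mathcal A^d_\rho$ has error at least $\rho^{-n}$ for every readout.*
2. *Some $f\in\mathcal A_\rho^1$ has error at least $\rho^{-W-1}$ for every width-$W$ network whose neurons share a slope, even if that slope and the biases depend on $f$.*

Thus no choice of bandwidth, centers or solver within QUILL's architecture gives Theorem 3.1. Appendix C proves the proposition and the corollary.

## 4 Stable Readouts Attain the Optimal Width on the Disc

In two dimensions a neuron has a weight, a direction, and a complex leading pole. We arrange directions and pole angles on a checkerboard whose leading poles cancel through the required degree. Perturbing the four parameters controls the polynomial coefficients in groups of at most four, with polynomial condition number.

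**Theorem 4.1 (Optimal width with stable readouts).** *Let $1<r<\rho$. There is $C=C(r,\rho)$ such that, for every $f\in\mathcal A^2_\rho$ and $W\ge1$, some network $q_W$ of width at most $W$ and hidden scale at most $C\sqrt W$ satisfies*

$$\|f-q_W\|_\infty\le Cr^{-\sqrt{8W}},\qquad\|\mathbf c\|_1\le C.$$

**Proposition 4.2 (Unrestricted lower bound).** *For fixed $d$ and $\rho$, with the infimum taken over all networks of width $W$,*

$$\sup_{f\in\mathcal A^d_\rho}\inf_q\|f-q\|_\infty\ge\rho^{-(1+o(1))\,(d!\,(d+2)W)^{1/d}}\qquad(W\to\infty).$$

For $d=2$ the exponents match. Hence $\frac18$ is the infimum of the admissible constants in front of $L^2$, whether or not the readout is required to stay bounded. The precision statement of Corollary 3.1.1 also holds on the disc.

**Corollary 4.3 (Every dimension).** *For fixed $d$ and $\rho$, error $\varepsilon$ on $\mathcal A_\rho^d$ is attained with bounded readout norm at width $O(L^d)$. This order is optimal.*

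The upper bounds are proved in Appendix B and the lower bound in Appendix C.

## 5 Discussion

Bounded readouts do not confine a shallow network to the rates of linear approximation. On the interval they allow twice the linear exponent, and on the disc they allow the best exponent of any tanh network.

Three limitations remain. On the interval, the best bounded-readout exponent lies between $2\log\rho$ and $3\log\rho$, and we do not determine it. For $d\ge3$ we determine only the order of the width. Finally, our parameters come from fixed-point theorems, so the precision bound covers storage and evaluation only. QUILL also analyzes recovery from samples, and we give no corresponding algorithm.

## A Construction Theory on the Interval

Constants $C$ and the notation $O(\cdot)$ may depend on the fixed radii, on $\eta$, and on $d$. They do not depend on the target or the width. Error terms are uniform on $\Omega_d$. It suffices to treat large $W$, since the zero network covers the remaining widths after increasing $C$.

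### A.1 Setup and pole decomposition

Let $\mathcal E_s$ be the closed filled ellipse with semiaxes $(s\pm s^{-1})/2$. Let $X_s$ be the real Banach space of functions continuous on $\mathcal E_s$, holomorphic inside, and real on the real axis, with supremum norm $\|\cdot\|_s$. Write $T_k,U_k$ for the Chebyshev polynomials. The Chebyshev coefficient estimate and $2T_k=U_k-U_{k-2}$ give, for $g\in X_s$,

$$g=\sum_{k\ge1}g_kU_{k-1},\qquad |g_k|\le C_s\|g\|_s\,s^{-k}.\tag{A.1}$$

For $\zeta=\xi+iy$, define

$$K_\zeta(t)=\frac{\pi}{2y}\tanh\frac{\pi(\xi-t)}{2y},\qquad G_\zeta(t)=\frac1{\zeta-t}+\frac1{\bar\zeta-t},\qquad H_\zeta=K_\zeta-G_\zeta,$$

where $K_\zeta$ and $H_\zeta$ require $y\ne0$. The partial-fraction expansion of tanh is $K_\zeta(t)=\sum_{m\text{ odd}}(\xi+imy-t)^{-1}$, summed symmetrically. Thus $H_\zeta$ has poles only at $\xi+imy$ with $|m|\ge3$. Also

$$K_{\bar\zeta}=K_\zeta,\qquad K_{-\zeta}(-t)=-K_\zeta(t),\tag{A.2}$$

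and the same identities hold for $G$. For $s>0$, the generating function of $U_k$ gives

$$G_{\cosh(s+i\theta)}(t)=4\sum_{k\ge1}e^{-ks}\cos(k\theta)\,U_{k-1}(t),\qquad |t|\le1.\tag{A.3}$$

We bound tails of this series using $|U_{k-1}(t)|\le k$.

### A.2 Boundary correction

**Lemma A.1 (End networks).** *Fix $R>1$ and $\eta\in(0,1)$. There are $x_*\in(1,(R+R^{-1})/2)$, $R_2>R$, and $C$ with the following property. For every $n\ge1$ and real $\chi\in L^1(0,\infty)$ with $\|\chi\|_1\le1$, there are a network $q_\chi$ and a function $h_\chi\in X_{R_2}$ such that*

$$q_\chi(t)=\int_0^\infty e^{u(t-x_*)}\chi(u)\,du+h_\chi(t)+O(R^{-n}).$$

*The network has width at most $\eta n+2$, readout norm at most $C$, and hidden scale at most $Cn$. Moreover $\|h_\chi\|_{R_2}\le C$, and for each $n$ the map $\chi\mapsto h_\chi$ is continuous.*

*Proof.* Put $\tau=\min\{1/2,R^{-1/\eta}\}$. Choose $x_*$ so close to the right end of $\mathcal E_R$ that the chord on $\Re z=x_*$ has half-length less than $\tau(x_*-1)$. For some $R_3>R$, the corresponding chord of $\mathcal E_{R_3}$ still has half-length $Y\le\tau(x_*-1)$. Take $R_2\in(R,R_3)$.

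*Representation by neurons.* Let

$$\psi(z)=\frac32\Big(1+\tanh\frac{z-\log3}{2}\Big)=\frac{e^z}{1+e^z/3},\qquad\psi_u(t)=\psi(u(t-x_*)).$$

For $\Re z\le0$ we have $\psi(z)=\sum_{m\ge1}(-\frac13)^{m-1}e^{mz}$ and $|\psi(z)|\le3/2$. The operator

$$(\mathcal T\chi)(u)=\sum_{m\ge2}(-\tfrac13)^{m-1}m^{-1}\chi(u/m)$$

has norm at most $1/2$ on $L^1$. So $\tilde\chi=(I+\mathcal T)^{-1}\chi$ has norm at most $2$, and termwise integration gives

$$\int_0^\infty\psi_u(t)\tilde\chi(u)\,du=\int_0^\infty e^{u(t-x_*)}\chi(u)\,du,\qquad |t|\le1.$$

On $[-1,1]$ we have $0<\psi_u\le e^{-u(x_*-1)}$. Discarding $u>n\log R/(x_*-1)$ therefore costs at most $2R^{-n}$. Partition the remaining range into finitely many intervals $I_i\ni u_i$, independent of $\chi$, on which $\|\psi_u-\psi_{u_i}\|_\infty\le R^{-n}$. With $\alpha_i=\int_{I_i}\tilde\chi$, the integral equals $\sum_i\alpha_i\psi_{u_i}+O(R^{-n})$, and $\sum_i|\alpha_i|\le2$.

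*Splitting each neuron.* Apply Cauchy's formula on $\mathcal E_{R_3}\cap\{\Re z\le x_*\}$. The elliptical arc contributes a function $B_u\in X_{R_2}$ with $\|B_u\|_{R_2}\le C$, uniformly in $u$. Expanding the contribution of the chord gives

$$\psi_u(t)=B_u(t)+\sum_{l\ge0}\frac{s_l(u)}{(x_*-t)^{l+1}},\qquad s_l(u)=\frac1{2\pi}\int_{-Y}^{Y}\psi(iuy)(-iy)^l\,dy.$$

The numbers $s_l(u)$ are real, and the $l$th term is at most $\tau^{l+1}$ in modulus on $[-1,1]$.

*Continuous Carathéodory reduction.* Put $J=\lceil\eta n\rceil$ and $\mathbf s_i=(s_l(u_i))_{l<J}\in\mathbb R^J$. The point $\sum_i\alpha_i\mathbf s_i$ lies in the polytope $\operatorname{conv}\{\pm2\mathbf s_i\}$. Fix a triangulation of this polytope without new vertices, and label each vertex by one signed index. Barycentric coordinates give numbers $\alpha_i'$, continuous in $\chi$, such that

$$\sum_i\alpha_i'\mathbf s_i=\sum_i\alpha_i\mathbf s_i,\qquad\sum_i|\alpha_i'|\le2,\qquad\#\{i:\alpha'_i\ne0\}\le J+1.$$

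Set $q_\chi=\sum_i\alpha_i'\psi_{u_i}$ and $h_\chi=\sum_i(\alpha_i'-\alpha_i)B_{u_i}$. The chord terms with $l<J$ cancel in the difference. The others sum to $O(\tau^J)=O(R^{-n})$. □

By scaling, the lemma applies on any fixed ball of $L^1$. For $\Re\zeta>x_*$,

$$G_\zeta(t)=\int_0^\infty e^{u(t-x_*)}\chi_\zeta(u)\,du,\qquad\chi_\zeta(u)=2\Re\, e^{-u(\zeta-x_*)}.\tag{A.4}$$

Here $\|\chi_\zeta\|_1\le2/(\Re\zeta-x_*)$, and $\chi_\zeta$ is continuous in $\zeta$. Reflection handles $\Re\zeta<-x_*$.

**Middle arcs and caps.** Given $R<\rho$ and $\eta$, put $\zeta(\theta)=\cosh(\log R+i\theta)$. Fix $\theta_0\in(0,\pi/2)$ with $\Re\zeta(\theta_0)>x_*$. The *middle arcs* are given by $|\sin\theta|\ge\sin\theta_0$, and the other angles form two *caps*. On the middle arcs, the poles of $H_{\zeta(\theta)}$ stay a positive distance outside $\mathcal E_R$. We decrease $R_2$, keeping $R<R_2<\rho$, so that

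$$\zeta\mapsto H_\zeta\in X_{R_2}\ \text{ is bounded and continuous near the middle arcs.}\tag{A.5}$$

### A.3 Proof of Theorem 3.1

Fix $R\in(r,\rho)$ and $\eta\in(0,1)$ with $R^{1/(1+4\eta)}>r$. Take $\theta_0,R_2$ as above and $R_1\in(R,R_2)$. Bernstein's inequality $\|P_k\|_{R_1}\le R_1^k\|P_k\|_\infty$ bounds $\|f\|_{R_1}$ uniformly over the class. After division by a constant, assume $\|f\|_{R_1}\le1$. Let $\mathcal B=\{g\in X_{R_1}:\|g\|_{R_1}\le2\}$.

**A positive density.** By (A.1), there is a constant $\mu_0$ such that

$$\mu_g(\theta)=\mu_0+\frac1{2\pi}\sum_{k\ge1}g_kR^k\cos k\theta$$

lies in $[1,2\mu_0]$ for every $g\in\mathcal B$. Since (A.3) has no $k=0$ term, orthogonality of cosines gives

$$g(t)=\int_0^\pi G_{\zeta(\theta)}(t)\,\mu_g(\theta)\,d\theta.\tag{A.6}$$

**Discretization.** Take the $n$-point Gauss rule, in the variable $\cos\theta$, for $\mu_g\,d\theta$ on $[\theta_0,\pi-\theta_0]$. Its nodes $\theta_j$ lie in that interval. Its weights $a_j$ are positive and sum to at most $2\pi\mu_0$. Nodes and weights depend continuously on the moments, and hence on $g$. The rule integrates $\cos k\theta$ exactly for $k<2n$, so

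$$\sum_{j=1}^n a_jK_{\zeta(\theta_j)}=\int_{\theta_0}^{\pi-\theta_0}G_{\zeta(\theta)}\,\mu_g\,d\theta+\sum_{j=1}^n a_jH_{\zeta(\theta_j)}+O(nR^{-2n}).$$

Apply (A.4) and Lemma A.1, with $2n$ in place of $n$, to the two cap integrals in (A.6). Adding the three networks gives

$$q_g=g+h_g+O(nR^{-2n}).\tag{A.7}$$

The network $q_g$ has width at most $(1+4\eta)n+4$, readout norm at most $C$, and hidden scale at most $Cn$. By (A.5) and the lemma, $g\mapsto h_g$ is continuous into $X_{R_2}$. Moreover $\|h_g\|_{R_2}\le C_*$, with $C_*$ independent of $n$.

**Absorbing the remainder.** There is a fixed degree at which Chebyshev truncation approximates every $h$ with $\|h\|_{R_2}\le C_*$ to within $1/2$ in $X_{R_1}$.

Each polynomial is a limit of networks in $X_{R_1}$. Indeed, choose $\beta$ at which no derivative of tanh vanishes. The $k$th difference quotients of $\tanh(\gamma t+\beta)$ at $\gamma=0$ converge in $X_{R_1}$ to $t^k\tanh^{(k)}(\beta)$, as in Mhaskar (1996).

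Replace the finitely many $T_k$ in the truncation by sufficiently accurate fixed networks. This gives a bounded finite-rank linear map $\mathcal H:X_{R_2}\to X_{R_1}$, independent of $n$, with

$$\|h-\mathcal Hh\|_{R_1}\le1\qquad\text{whenever }\|h\|_{R_2}\le C_*.$$

For these $h$, the network $\mathcal Hh$ has width, readout norm and hidden scale at most $C$.

The map $g\mapsto f-h_g+\mathcal Hh_g$ is continuous and sends $\mathcal B$ into itself. Its image is relatively compact, because $X_{R_2}\hookrightarrow X_{R_1}$ is compact and $\mathcal H$ has finite rank. Schauder's theorem gives a fixed point $g$. By (A.7),

$$q_g-\mathcal Hh_g=f+O(nR^{-2n}).$$

This network has bounded readout norm and width at most $(1+4\eta)n+C$. Take the largest $n$ for which that bound is at most $W$. The choice of $\eta$ gives $nR^{-2n}\le Cr^{-2W}$. □

## B Construction Theory on the Disc

### B.1 Ridge lifting

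Let $S_n$ be the $L^2(\Omega_d)$-orthogonal projection onto $\Pi_n$, with $S_{-1}=0$. For $d\ge2$ we use the following formula (Logan & Shepp, 1975; Petrushev, 1998). Let $\mathcal U_k$ be the orthonormal Gegenbauer polynomial of degree $k$ and index $d/2$. For each unit vector $\omega$, the function $\mathcal U_k(\omega\cdot x)$ is orthogonal to $\Pi_{k-1}$, and

$$(S_k-S_{k-1})f(x)=\kappa_k\int_{\mathbb S^{d-1}}A_k(\omega)\,\mathcal U_k(\omega\cdot x)\,d\omega,\qquad A_k(\omega)=\int_{\Omega_d}f(y)\,\mathcal U_k(\omega\cdot y)\,dy.$$

Both $\kappa_k>0$ and $\max_{[-1,1]}|\mathcal U_k|$ are polynomially bounded in $k$.

**Lemma B.1 (Low-degree networks).** *Let $d\ge2$, $1<r<\rho$, and $f\in\mathcal A_\rho^d$. Then $\|f-S_nf\|_\infty\le Cr^{-n}$. For $n,m\ge1$, some network of width at most $C_dn^{d-1}m$ approximates $S_nf$ to within $Cr^{-2m}$. Its readout norm is at most $C$ and its hidden scale is at most $Cm$. The constant $C_d$ depends only on $d$.*

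*Proof.* Fix $\rho'\in(r,\rho)$. Orthogonality gives $|\kappa_kA_k(\omega)\mathcal U_k(t)|\le C\rho'^{-k}$ for $|t|\le1$, which proves the first claim.

By Tchakaloff's theorem, the sphere has a cubature rule of degree $2n$ with at most $C_dn^{d-1}$ nodes $\omega_l$ and positive weights $a_l$. Since $A_k$ is a polynomial of degree at most $k$,

$$S_nf(x)=\sum_la_l\,g_l(\omega_l\cdot x),\qquad g_l=\sum_{k\le n}\kappa_kA_k(\omega_l)\,\mathcal U_k\in C\mathcal A^1_{\rho'}.$$

Apply Theorem 3.1 with width $m$ to each $g_l$, and use $\sum_la_l=|\mathbb S^{d-1}|$. □

Taking $m=n$ proves the upper bound in Corollary 4.3.

For $d=2$, put $e(\phi)=(\cos\phi,\sin\phi)$. We index the Zernike polynomials as $Z_{j,k}$, with $|j|<k$ and $j+k$ odd, so that $Z_{j,k}$ has degree $k-1$. They form an orthogonal basis of $L^2(\Omega_2,dx/\pi)$ with squared norms $1/k$, and they satisfy

$$\overline{Z_{j,k}}=Z_{-j,k},\qquad U_{k-1}(x\cdot e(\phi))=\sum_jZ_{j,k}(x)e^{-ij\phi}.\tag{B.1}$$

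By orthogonality, the Zernike coefficients of $g\in\mathcal A_s^2$ obey

$$|\hat g(j,k)|\le C_s\,k\,s^{-k}.\tag{B.2}$$

### B.2 A cancelling lattice with full rank

Let $N$ be a large odd integer and $M=N+2$. Define

$$\mathcal N=\Big\{\Big(\frac{\pi l}{M},\frac{\pi l'}{N}\Big):l\equiv l'\!\!\pmod2\Big\}\subset(\mathbb R/2\pi\mathbb Z)^2.$$

This subgroup has $2MN$ elements and contains $(\pi,\pi)$. Its annihilator is

$$\Lambda=\{(lM,l'N):l\equiv l'\!\!\pmod 2\}\subset\mathbb Z^2.$$

Write the nodes as $\nu=(\phi_\nu,\theta_\nu)$. Since $M$ is odd, $|\cos\phi_\nu|\ge1/M$.

A *configuration* $p$ assigns a real vector $(w_\nu,u_\nu,v_\nu,\sigma_\nu)$ to each node. Its moments are

$$F_{j,k}(p)=\frac1{|\mathcal N|}\sum_\nu(\cos\phi_\nu+w_\nu)\,e^{-ij(\phi_\nu+u_\nu)-ik(\theta_\nu+v_\nu)-|k|\sigma_\nu},$$

indexed by $\Sigma=\{(j,k):|j|<|k|<2N,\ j+k\text{ odd}\}$. Two commuting linear involutions act on configurations:

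- *Reflection* moves the vector at $(\phi,\theta)$ to $(\phi,-\theta)$ and negates $v$. It exchanges $F_{j,k}$ and $F_{j,-k}$.
- *Translation* moves the vector to $(\phi+\pi,\theta+\pi)$ and negates $w$. It preserves $F_{j,k}$, since $j+k$ is odd.

Let $\mathcal P$ be the space of configurations fixed by both. Then $F$ maps $\mathcal P$ into the real vector space

$$\mathcal Y=\{y\in\mathbb C^\Sigma:\ y_{j,-k}=y_{j,k},\ \ y_{-j,-k}=\overline{y_{j,k}}\}.$$

We give both spaces the maximum norm.

**Lemma B.2 (Moment control).** *For large $N$, there is a continuous map $y\mapsto p(y)\in\mathcal P$ on $\{y\in\mathcal Y:\|y\|\le N^{-15}\}$ with $F(p(y))=y$ and $\|p(y)\|\le1/N$.*

*Proof.* *Cancellation.* The moment $F_{j,k}(0)$ vanishes unless $(j+1,k)$ or $(j-1,k)$ lies in $\Lambda$. On $\Sigma$ this would force $|k|=N$ and $|j|\ge M-1>N$, which is impossible. Hence $F(0)=0$.

*Aliasing classes.* We claim that, for each coset of $\Lambda$, the vectors $(1,j,k,|k|)$ at its points in $\Sigma$ are linearly independent.

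If the coset has $k\equiv0\pmod N$, it has at most one point of $\Sigma$ in each of the rows $k=\pm N$. The claim is then immediate.

Otherwise choose a representative $(j_0,k_0)$ with $0<k_0<N$ and $|j_0|\le M$. By the symmetry $j\mapsto-j$, assume $j_0\ge0$. The only possible points in $\Sigma$ are

$$\begin{aligned}
z_1&=(j_0,\,k_0),& z_2&=(j_0+M,\,k_0+N),& z_3&=(j_0-M,\,k_0+N),\\
z_4&=(j_0,\,k_0-2N),& z_5&=(j_0-M,\,k_0-N),& z_6&=(j_0-2M,\,k_0-2N).
\end{aligned}$$

Membership of $z_1$ or $z_2$ forces $j_0<k_0$. Membership of $z_5$ or $z_6$ forces $j_0>k_0$. So the points present lie in $\{z_1,z_2,z_3,z_4\}$ or in $\{z_3,z_4,z_5,z_6\}$.

Each of these sets has three non-collinear points on one side of $k=0$ and one point on the other side. One of the functions $|k|\pm k$ vanishes on the three and not on the fourth. The vectors $(1,j,k)$ at the three are independent. This proves the claim.

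*A right inverse.* For a function $a$ on $\mathcal N$, put $\mathcal Fa(j,k)=|\mathcal N|^{-1}\sum_\nu a_\nu e^{-ij\phi_\nu-ik\theta_\nu}$. This is the finite Fourier transform onto functions on $\mathbb Z^2/\Lambda$. We have

$$(DF(0)p)_{j,k}=\mathcal Fw-ij\,\mathcal F(u\cos\phi)-ik\,\mathcal F(v\cos\phi)-|k|\,\mathcal F(\sigma\cos\phi).$$

First solve $DF(0)p=y$ with $p$ complex. On each coset, the system has an integer matrix of full row rank, with at most four rows and entries at most $2N$ in modulus. Cramer's rule gives a right inverse of norm $O(N^3)$. Fourier inversion costs a factor $2MN$, and division by $\cos\phi_\nu$ costs a factor $M$.

For $y\in\mathcal Y$, taking real parts and averaging over the two involutions preserves the equation. We obtain a real linear right inverse $\mathcal R:\mathcal Y\to\mathcal P$ with $\|\mathcal R\|\le CN^6$.

*The nonlinear equation.* On $\|p\|\le1/N$ we have $\|D^2F\|\le CN^2$. On the ball $\|z\|\le2N^{-15}$ we have $\|\mathcal Rz\|\le CN^{-9}\le 1/N$. There the map $z\mapsto F(\mathcal Rz)-z$ vanishes at zero and has Lipschitz constant at most $CN^{14}N^{-15}\le1/2$.

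Thus $z\mapsto y-F(\mathcal Rz)+z$ is a contraction of that ball into itself. Its fixed point $z(y)$ is continuous in $y$. Set $p(y)=\mathcal Rz(y)$. □

### B.3 Proof of Theorem 4.1

Fix $R\in(r,\rho)$ and a small $\eta>0$. Take $\theta_0$ and $R_2$ from Section A.2.

**Leading poles.** For $p\in\mathcal P$ with $\|p\|\le1/N$, set

$$a_\nu=\frac{\cos\phi_\nu+w_\nu}{4|\mathcal N|},\qquad e_\nu=e(\phi_\nu+u_\nu),\qquad\zeta_\nu=\cosh\big(\log R+\sigma_\nu+i(\theta_\nu+v_\nu)\big).$$

Then $\sum_\nu|a_\nu|\le1$. By (A.3), (B.1), and $F_{j,-k}=F_{j,k}$,

$$\sum_\nu a_\nu G_{\zeta_\nu}(x\cdot e_\nu)=\sum_{0<k<2N}\sum_jR^{-k}F_{j,k}(p)Z_{j,k}(x)+O(NR^{-2N}).\tag{B.3}$$

Classify each node as a middle node or a cap node according to its unperturbed angle $\theta_\nu$.

**Middle nodes.** Replace $G_{\zeta_\nu}$ by the neuron $K_{\zeta_\nu}$. For large $N$, (A.5) shows that this adds a function in $C\mathcal A^2_{R_2}$, continuous in $p$.

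Each orbit of middle nodes under the two involutions has four elements. By (A.2), its four terms $a_\nu K_{\zeta_\nu}(x\cdot e_\nu)$ coincide. The middle nodes therefore use at most $MN/2$ neurons, with bounded readout norm and hidden scale.

**Cap nodes.** Let $\alpha_0,\dots,\alpha_{4N}$ be equispaced angles. Let $\ell_l$ be their real trigonometric cardinal functions of degree $2N$, which satisfy $|\ell_l|\le1$. Interpolation in the direction reproduces every term of (A.3) with $k<2N$. Hence

$$G_{\zeta_\nu}(x\cdot e_\nu)=\sum_{l=0}^{4N}\ell_l(\phi_\nu+u_\nu)\,G_{\zeta_\nu}(x\cdot e(\alpha_l))+O(N^2R^{-2N}).$$

For each $l$ and each cap, consider the univariate sum $\sum_\nu a_\nu\ell_l(\phi_\nu+u_\nu)G_{\zeta_\nu}$. For large $N$, the quantities $|\Re\zeta_\nu|-x_*$ are bounded below by a positive constant. By (A.4), this sum is a Laplace integral, after reflection for the left cap. Its density is bounded in $L^1$ and continuous in $p$.

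Apply Lemma A.1 with $n=2N$ to each of these sums. Together they use at most $2(4N+1)(2\eta N+2)$ neurons.

Combining both kinds of nodes with (B.3) gives a network

$$q_p=\sum_{0<k<2N}\sum_jR^{-k}F_{j,k}(p)Z_{j,k}+h_p+O(N^2R^{-2N}).\tag{B.4}$$

Its readout norm and hidden scale are at most $CN$. The remainder $h_p$ lies in $CN\mathcal A^2_{R_2}$ and is continuous in $p$ in the uniform norm.

**Matching the high degrees.** Put $m=\lceil\eta N\rceil$. For $\|y\|\le N^{-15}$, let

$$g_y=f-\frac{h_{p(y)}}{N}\in C\mathcal A^2_{R_2}.$$

Define $\Phi(y)$ by

$$\Phi(y)_{j,\pm k}=\begin{cases}NR^k\,\hat g_y(j,k),&m+1<k<2N,\\0,&1\le k\le m+1.\end{cases}$$

Since $g_y$ is real, $\Phi(y)\in\mathcal Y$. The map $\Phi$ is continuous, and for large $N$, (B.2) gives

$$\|\Phi(y)\|\le CN^2(R/R_2)^{\eta N}\le N^{-15}.$$

Brouwer's theorem gives a fixed point $y$. Write $p=p(y)$ and $g=g_y$. Dividing (B.4) by $N$ yields

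$$\frac{q_p}{N}=(S_{2N-2}-S_m)g+(f-g)+O(NR^{-2N}).$$

Lemma B.1, with $(R_2,R)$ in place of $(\rho,r)$, bounds $g-S_{2N-2}g$ by $CR^{-2N}$. Consequently

$$f=\frac{q_p}{N}+S_mg+O(NR^{-2N}).$$

**Low degrees and total width.** The same lemma approximates $S_mg$ to within $CR^{-2N}$, using at most $C_2mN$ neurons and a bounded readout. Add this network to $q_p/N$.

The sum has readout norm at most $C$, hidden scale at most $CN$, and error $O(NR^{-2N})$. For large $N$ its width is at most

$$\tfrac12MN+2(4N+1)(2\eta N+2)+C_2mN\le(\tfrac12+C_0\eta)N^2,$$

where $C_0$ is an absolute constant.

Take the largest odd $N$ for which the right side is at most $W$. Then $2N\ge\sqrt{8W/(1+2C_0\eta)}-4$. Choosing $\eta$ at the outset so that $R^{1/\sqrt{1+2C_0\eta}}>r$ completes the proof. □

## C Derivation of the Comparison Bounds

### C.1 Width and precision

The upper bounds on width in Table 1 follow from Theorems 3.1 and 4.1 by taking $r$ close to $\rho$.

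Assume unit roundoff $\mathsf u$, sufficient exponent range, and a tanh routine with absolute error $O(\mathsf u)$. Rounding the inputs and parameters and forming a pre-activation produces error $O(W\mathsf u)$, because the hidden scale is $O(W)$.

The function tanh is bounded and $1$-Lipschitz. The standard dot-product estimate (Higham, 2002, Ch. 3) then bounds the output error by $CW\mathsf u\|\mathbf c\|_1$. Thus $\log_2(1/\varepsilon)+\log_2W+O(1)$ bits suffice. □

### C.2 Proof of Proposition 3.2

The Krein–Krasnosel'skii–Milman theorem (Pinkus, 1985, Ch. II) states the following. If $V,V'$ are finite-dimensional subspaces of a normed space and $\dim V'>\dim V$, then some unit vector of $V'$ has distance one from $V$. Apply it to $V'=\Pi_n$ and the span $V$ of the features and the constant. Multiplying that unit vector by $\rho^{-n}$ proves the first claim.

A shared-slope network is a rational function of $e^{2\gamma x}$, with positive denominator and numerator of degree at most $W$. It therefore has at most $W$ sign changes. Approximating $\rho^{-W-1}T_{W+1}$ with error below $\rho^{-W-1}$ requires $W+1$ sign changes. □

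### C.3 Proof of Proposition 4.2

Fix $\eta>0$ and put

$$p=(d+2)W+1,\qquad n=\big\lceil(d!\,(1+\eta)p)^{1/d}\big\rceil,\qquad m=\dim\Pi_n\ge(1+\eta)p.$$

**Stable samples.** Let $N=2dn^2$ and $\Gamma=N^{-1}\mathbb Z^d\cap\Omega_d$. For $P\in\Pi_n$, Kellogg's (1928) inequality gives $|\nabla P|\le n^2\|P\|_\infty$ on $\Omega_d$. Rounding coordinates toward zero then shows that $\|P\|_\infty\le2\max_\Gamma|P|$.

Choose $x_1,\dots,x_m\in\Gamma$ maximizing the absolute Vandermonde determinant for $\Pi_n$. Their Lagrange polynomials are bounded by one on $\Gamma$. So every $y\in[-1,1]^m$ has an interpolant $P_y$ with $\|P_y\|_\infty\le2m$.

**An algebraic relation.** For one neuron, substitute $v_s=e^{2\gamma_s/N}$ and $u=e^{2(\beta-\sum_s\gamma_s)}$. Its value at $x_i$ becomes $(uv^{\alpha}-1)/(uv^{\alpha}+1)$, where $\alpha=N(x_i+\mathbf1)\in\{0,\dots,2N\}^d$.

Every network sample vector therefore has the form $(Q_1/Q_0,\dots,Q_m/Q_0)$ with $Q_0>0$. Here the $Q_i$ are fixed polynomials in $p$ variables, of degree at most $K=mW(2dN+1)+1$.

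Let $D=\lfloor(2mK)^{1+1/\eta}\rfloor+1$. Since $m/(m-p)\le1+1/\eta$,

$$\binom{D+m}{m}\ge(D/m)^m>(2DK)^p\ge\binom{DK+p}{p}.$$

By linear algebra, some nonzero form of degree $D$ vanishes identically on $(Q_0,\dots,Q_m)$. Dehomogenizing gives a nonzero polynomial $A$ on $\mathbb R^m$, of degree at most $D$, that vanishes at every network sample vector.

**A distant target.** Let $y^*$ maximize $|A|$ on $[-1,1]^m$, and put $\tau=1/(4mD^2)$. Markov's inequality gives $|\partial_iA|\le D^2|A(y^*)|$ on the cube. So $A$ has no zero in the cube within maximum-norm distance $2\tau$ of $y^*$.

It follows that no network sample vector lies within $\tau$ of $y=(1-\tau)y^*$. Networks of width $W$ are closed under scalar multiplication. Hence the target $\rho^{-n}P_y/(2m)\in\mathcal A^d_\rho$ has distance at least $\rho^{-n}/(8m^2D^2)$ from all of them.

For fixed $\eta$, the denominator is polynomially bounded in $W$. Letting $W\to\infty$ and then $\eta\to0$ proves the proposition. □
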